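\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Computational Fairness-Accuracy Tradeoffs under Predictive Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive parity asks that a prediction carry the same meaning in every demographic group. We determine how much accuracy an efficient algorithm must give up to enforce it in multiclass classification with two groups, as a function of the permitted violation $\eps$. Unless $\mathrm{P}=\mathrm{NP}$, the fraction of the optimal fair accuracy that can be guaranteed in polynomial time is $\eps^{\Theta(1)}$. If the classifier may abstain, this fraction becomes $1/(j(\eps)\pm O(1))$, where $j(\eps)\sim\ln(1/\eps)/\ln\ln(1/\eps)$ is the largest integer whose factorial is at most $1/\eps$. Both limits hold even when the data distribution is known and some exactly fair classifier is almost perfectly accurate. We also give a classifier-independent upper bound on accuracy that essentially no efficiently computable bound improves in the worst case. Predictive parity therefore has a purely computational tradeoff with accuracy, which equalized odds and demographic parity do not have in this setting.
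\end{abstract}

\section{Introduction}
A physician, lender or judge who acts on a prediction needs to know what it says about the true outcome. If the answer depends on a person's race or sex, then treating equal predictions equally no longer means treating equal risks equally. This concern was central to the debate on recidivism scores \cite{chouldechova,kmr}.

There are three classical notions of group fairness \cite{bhn} for a label $Y$, a sensitive attribute $Z$ and a prediction $\hat Y$: (1) demographic parity (DP), $\hat Y\perp Z$; (2) equalized odds (EO), $\hat Y\perp Z\mid Y$; and (3) predictive parity (PP), also called sufficiency, $Y\perp Z\mid\hat Y$. For each of them, one would like to compute the best accuracy allowed by a fairness budget and to find a classifier that attains it. The first two notions are linear constraints on a randomized classifier. The third conditions on the classifier's own output, and it is not convex.

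\noindent\textit{Overview of related work on fairness-accuracy tradeoffs:}
Zhong and Tandon \cite{zt} bound the accuracy of every binary EO classifier using total variation distances. They propose extending such bounds to PP and using bounds to guide the design of classifiers. For DP and EO, the exact tradeoff is a linear or convex program, with any number of classes \cite{hardt,wang,xian}. For PP, optimal rules have been described for binary labels when the attribute is available at prediction time \cite{zeng,baumann}, most recently by Benger and Ligett \cite{benger}. Celis et al.\ \cite{celis} reduce ratio constraints such as PP to a family of linear constraints, whose size grows exponentially with the number of ratios. Abstention has been studied together with PP in \cite{canetti,lee}. Earlier hardness results for fair prediction concern deterministic assignments \cite{kmr} or restricted hypothesis classes \cite{woodworth}. To our knowledge, neither an approximation guarantee in time polynomial in the number of classes nor an inapproximability result was known for PP.

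\noindent\textbf{\textit{Main Contributions.}}
As in \cite{zt}, we consider two groups and classifiers that see only the features. We allow any number of classes and arbitrary randomized classifiers, and we give the algorithm the exact distribution.
\begin{itemize}
\item For classifiers that always predict, a fraction $1/\lceil1/\eps\rceil$ of the optimal fair accuracy can be attained with violation $\eps$. Conversely, for an absolute constant $\kappa>0$, it is NP-hard to exceed accuracy $\eps^\kappa$, even when an exactly fair classifier has accuracy $1-\eps^\kappa$ (Theorem~\ref{thm:complete}).
\item For classifiers that may abstain, we determine the best polynomial-time approximation factor up to an \emph{additive} constant. It is the inverse factorial of $1/\eps$. The algorithm rounds a linear program whose value bounds the accuracy of every fair classifier (Theorem~\ref{thm:selective}).
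\end{itemize}
The rounding uses the methods of \cite{rt,raghavan}. The hardness proofs use Feige's partition gadget for maximum coverage \cite{feige}, and are related in spirit to the hardness of routing with congestion \cite{cgkt} and of multi-coverage \cite{bfgg}. The new step is to show that PP between just two groups robustly encodes a discrete choice for every class. A single construction gives both lower bounds.

\section{Preliminaries and Problem Statement}
The features $X$ take values in a finite set $\mathcal X$, the label $Y$ in $[K]=\{1,\dots,K\}$, and the attribute $Z$ in $\{a,b\}$. The input is the table of rational probabilities $P(x,y,z)$. We write $P(x,y)$ and $P(x)>0$ for its marginals.

A classifier $f$ outputs decision $k\in[K]$ on input $x$ with probability $f_k(x)$. It is \emph{complete} if $\sum_kf_k(x)=1$ for all $x$. A \emph{selective} classifier only needs $\sum_kf_k(x)\le1$, and abstains with the remaining probability. Abstentions count as errors, so in both cases
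\[
\Acc(f)=\sum_{k,x}f_k(x)P(x,k).
\]

\textit{Notation:} A \emph{pool} is a function $h:\mathcal X\to[0,\infty)$. For example, $f_k$ is the pool of people who receive decision $k$. For a pool $h$:
\begin{itemize}
\item $A_y(h)=\sum_xh(x)P(x,y,a)$ and $B_y(h)=\sum_xh(x)P(x,y,b)$ are the masses of label $y$ in the two groups.
\item $|h|=\sum_y(A_y(h)+B_y(h))$ is its total mass, and $s(h)=\sum_yA_y(h)/|h|$ is the share of group $a$.
\item $D_s(h)=\sum_y|(1-s)A_y(h)-sB_y(h)|$ for $s\in[0,1]$.
\item $\gap(h)=D_{s(h)}(h)/|h|$, with $\gap(0)=0$.
\end{itemize}
Thus $\gap(h)$ is the total variation distance between the law of $(Y,Z)$ in the pool and the product of its marginals. With $s=s(f_k)$,
\begin{equation}\label{eq:tv}
\gap(f_k)=2s(1-s)\,d_{TV}\big(P_{Y|\hat Y=k,Z=a},\,P_{Y|\hat Y=k,Z=b}\big).
\end{equation}

\begin{definition}(Approximate Predictive Parity)
The worst-case and average violations of a classifier are
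\[
\Delta(f)=\max_{k\in[K]}\gap(f_k),\qquad \bar\Delta(f)=\sum_{k\in[K]}|f_k|\,\gap(f_k)\le\Delta(f).
\]
\end{definition}
A complete classifier has zero violation exactly when $Y\perp Z\mid\hat Y$. For $K=2$, this is equality of the positive and of the negative predictive values. Our algorithms control $\Delta$, while our lower bounds hold even if only $\bar\Delta$ is controlled.

\noindent\textbf{Problem Statement.}
For a budget $\eps_0\ge0$, let $\Acc^*(\eps_0)$ be the largest accuracy of a complete classifier with $\Delta(f)\le\eps_0$, or $-\infty$ if there is none. Let $\Acc^*_{\rm sel}(\eps_0)$ be the same quantity for selective classifiers. Given a slack $\eps\in(0,1)$, what fraction of these values can be attained in polynomial time with violation at most $\eps_0+\eps$? Budgets and slacks are rational throughout. The answer involves
\[
j(\eps)=\max\{j\in\mathbb N: j!\le1/\eps\}=(1+o(1))\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}\qquad(\eps\to0).
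\]

\section{Main Results and Discussion}
We begin with an exact expression for the optimum, which can be evaluated approximately when there are few classes. We then state the two main theorems and discuss them. The proofs follow, first for the algorithms and then for the lower bounds.

\begin{theorem}\label{thm:exact}(Optimal Accuracy under PP)
For every distribution,
\[
\Acc^*(0)=\sup_{s\in[0,1]^K}\ \inf_{\Lambda\in\mathbb R^{K\times K}}\ \sum_x\max_k\Big\{P(x,k)+\sum_y\Lambda_{ky}\big[(1-s_k)P(x,y,a)-s_kP(x,y,b)\big]\Big\}.
\]
Moreover, if $\Acc^*(\eps_0)>-\infty$, then solving $\lceil1/\eps\rceil^K$ linear programs gives a complete classifier with $\Delta(f)\le\eps_0+\eps$ and $\Acc(f)\ge\Acc^*(\eps_0)$.
\end{theorem}
This result is elementary, and its search over a grid follows the idea of \cite{celis}. It shows that all the nonconvexity lies in one number per decision, the group share $s_k$.

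\begin{proof}
For a nonzero pool, $D_s(h)=0$ forces $s=s(h)$. Hence $\gap(h)=0$ if and only if $D_s(h)=0$ for some $s$. For fixed $s_1,\dots,s_K$, the conditions $D_{s_k}(f_k)=0$ are linear equations in $f$. Linear programming duality gives the formula.

For $\theta>0$, let $S_\theta$ be the set of midpoints of $\lceil1/(2\theta)\rceil$ equal subintervals of $[0,1]$. For $s\in S_\theta$, define
\[
\mathcal C_s=\Big\{h\ge0:\ \Big|\sum_yA_y(h)-s|h|\Big|\le\theta|h|,\quad D_s(h)\le(\eps_0+\theta)|h|\Big\}.
\]
This is a convex cone, and with auxiliary variables it has a linear description of polynomial size. Since $|D_s(h)-D_{s'}(h)|\le|s-s'|\,|h|$, we have
\begin{equation}\label{eq:cones}
\gap(h)\le\eps_0\ \Longrightarrow\ h\in\bigcup_{s\in S_\theta}\mathcal C_s\ \Longrightarrow\ \gap(h)\le\eps_0+2\theta.
\end{equation}
Take $\theta=\eps/2$. For each profile $\mathbf s\in S_\theta^K$, let $\mathrm{LP}(\mathbf s)$ maximize the accuracy over complete classifiers with $f_k\in\mathcal C_{s_k}$ for all $k$. By \eqref{eq:cones}, the best of these solutions has the stated properties.
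\end{proof}

We now state the main results. In both, $K$ is part of the input.

\begin{theorem}\label{thm:complete}(Polynomial Tradeoff without Abstention)

(a) For every fixed $\eps$, a polynomial-time algorithm returns, whenever $\Acc^*(\eps_0)>-\infty$, a complete classifier with
\[
\Delta(f)\le\eps_0+\eps,\qquad \Acc(f)\ge\frac{\Acc^*(\eps_0)}{\lceil1/\eps\rceil}.
\]

(b) There is an absolute constant $\kappa>0$ such that, for every sufficiently small fixed $\eps$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some deterministic complete classifier has $\Delta(f)=0$ and $\Acc(f)\ge1-\eps^\kappa$.
\item Every complete classifier with $\bar\Delta(f)\le\eps$ has $\Acc(f)\le\eps^\kappa$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:selective}(Inverse-Factorial Tradeoff with Abstention)

(a) In deterministic time polynomial in the input size and $1/\eps$, one can compute a number $\overline{\Acc}\ge\Acc^*_{\rm sel}(\eps_0)$ and a selective classifier with
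\[
\Delta(f)\le\eps_0+\eps,\qquad \Acc(f)\ge\frac{\overline{\Acc}}{j(\eps)+7}.
\]

(b) There is an absolute constant $C$ such that, for every sufficiently small fixed $\eps$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some deterministic complete classifier has $\Delta(f)=0$ and $\Acc(f)\ge1-j(\eps)^{-2}$.
\item Every selective classifier with $\bar\Delta(f)\le\eps$ has $\Acc(f)\le1/(j(\eps)-C)$.
\end{itemize}
\end{theorem}

\begin{remark}
The accuracy and violation of a given classifier are easy to compute. So unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can always exceed the accuracy in the second case, even on distributions promised to satisfy the first. In particular, the best approximation factor with abstention lies between $j(\eps)-C-1$ and $j(\eps)+7$. Since one can sample from the table $P$, the same limits apply to learning from samples unless $\mathrm{NP}=\mathrm{RP}$. For DP and EO, one linear program gives factor $1$ with no slack.
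\end{remark}

\begin{remark}
The theorems show how far the bounds of \cite{zt} can be extended to multiclass PP. Unless $\mathrm P=\mathrm{NP}$, any polynomial-time computable upper bound on $\Acc^*(0)$ is at least $1-\eps^\kappa$ on some distribution with $\Acc^*(\eps)\le\eps^\kappa$. With abstention, our bound satisfies
\[
\Acc^*_{\rm sel}(\eps_0)\le\overline{\Acc}\le(j(\eps)+7)\,\Acc^*_{\rm sel}(\eps_0+\eps),
\]
and no such bound can reduce this factor by more than an additive constant.
\end{remark}

\begin{remark}
Abstention helps exponentially. To guarantee a fraction $1/q$ of the optimum efficiently, a complete classifier needs slack $q^{-\Theta(1)}$, whereas a selective one needs only $1/(q\pm O(1))!$.

The unbounded loss also depends on the classifier not observing $Z$. If $Z$ is a function of $X$ and $K\ge2$, one can reserve the odd decisions for one group and the even decisions for the other, keeping the Bayes prediction whenever it is permitted. Both ways of doing this have $\Delta=0$, and one of them keeps half of the Bayes accuracy, although it does so by segregating the groups.
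\end{remark}

\begin{remark}
The lower bounds do not rely on the weight $2s(1-s)$ in \eqref{eq:tv}, or on decisions that reach only one group. Flipping $Z$ independently with probability $1/4$ preserves accuracy and halves every gap exactly. Afterwards every nonzero pool has $s\in[1/4,3/4]$, so the weight lies in $[3/8,1/2]$. Both lower bounds therefore hold for the unweighted distance in \eqref{eq:tv}, after adjusting the constants.
\end{remark}

\noindent\textbf{\textit{Achievability.}}
The first algorithm uses the fact that fair pools with the same group share can be merged.

\begin{proof}[Proof of Theorem~\ref{thm:complete}(a)]
Let $\theta=\eps/2$ and $G=|S_\theta|=\lceil1/\eps\rceil$. If $K\le G$, apply Theorem~\ref{thm:exact}, which uses at most $G^G$ linear programs.

Otherwise, index $S_\theta$ by the residues modulo $G$. For each residue $r$, let $\mathbf s^r$ be the profile that gives decision $k$ the grid point with index $k+r$. Every grid point occurs in each of these profiles. Return the best solution of the $G$ programs $\mathrm{LP}(\mathbf s^r)$. By \eqref{eq:cones}, its violation is at most $\eps_0+\eps$.

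Let $f^*$ attain $\Acc^*(\eps_0)$, and choose $s_k^*\in S_\theta$ with $f_k^*\in\mathcal C_{s_k^*}$. Given $r$, keep the pool $f_k^*$ at decision $k$ if $s_k^r=s_k^*$. Otherwise move it to a decision $l$ with $s_l^r=s_k^*$. Convex cones are closed under addition, so the result is feasible for $\mathrm{LP}(\mathbf s^r)$. Each pool stays in place for exactly one $r$. Hence the $G$ optimal values sum to at least $\Acc(f^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selective}(a)]
Let $\theta=\eps/5$. Define $\overline{\Acc}$ by the following linear program in numbers $p_{ks}\ge0$ and pools $h_{ks}\in\mathcal C_s$, for $k\in[K]$ and $s\in S_\theta$:
\begin{align*}
\overline{\Acc}=\max\ &\sum_{k,s,x}h_{ks}(x)P(x,k)\\
\text{subject to }\ &\sum_sp_{ks}=1,\qquad h_{ks}(x)\le p_{ks},\qquad\sum_{k,s}h_{ks}(x)\le1.
\end{align*}
By \eqref{eq:cones}, every selective classifier with $\Delta(f)\le\eps_0$ gives a feasible point with $p_{ks}\in\{0,1\}$. Thus $\overline{\Acc}\ge\Acc^*_{\rm sel}(\eps_0)$.

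Put $c=j(\eps)+5\ge6$, and round an optimal solution as follows.
\begin{enumerate}
\item Independently for each $k$, draw $s$ with probability $p_{ks}$ and set $r_k=h_{ks}/p_{ks}$. Then $r_k\in\mathcal C_s$, $0\le r_k\le1$, and $\sum_k\E r_k(x)\le1$.
\item Call $x$ \emph{crowded for $k$} if $\sum_{l\ne k}r_l(x)>c$. Obtain $r_k'$ from $r_k$ by setting these entries to zero. If this removes mass greater than $\theta|r_k|$, set $r_k'=0$ instead.
\item Output $f_k=r_k'/(c+1)$.
\end{enumerate}
If $r_k'(x)>0$ for some $k$, then $\sum_lr_l(x)\le c+1$. Hence $f$ is a selective classifier.

Removing a fraction at most $\theta$ of a pool changes its law of $(Y,Z)$ by at most $\theta$ in total variation, and the product of the marginals by at most $2\theta$. With \eqref{eq:cones}, this gives $\Delta(f)\le\eps_0+5\theta=\eps_0+\eps$ for every outcome of the draws.

To bound the accuracy, define
\[
\psi_k(x)=c^{-c}\prod_{l\ne k}\big(1+(c-1)r_l(x)\big),\qquad
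\bar\psi_k=\frac1{|r_k|}\sum_xP(x)r_k(x)\psi_k(x),
\]
with $\bar\psi_k=0$ if $r_k=0$. Since $1+(c-1)r\ge c^r$ on $[0,1]$, we have $\psi_k(x)\ge1$ whenever $x$ is crowded for $k$. Likewise, $\bar\psi_k>\theta$ whenever the whole pool is discarded in step 2. Therefore
\[
(c+1)\Acc(f)\ge\Phi:=\sum_{k,x}P(x,k)\,r_k(x)\big(1-\psi_k(x)-\bar\psi_k/\theta\big).
\]
By independence and the Stirling bound $c!\le e\sqrt c\,(c/e)^c$,
\[
\E[\psi_k(x)\mid r_k]\le e^{c-1}c^{-c}\le\sqrt c/c!.
\]
The same bound holds for $\E[\bar\psi_k\mid r_k]$. As $1/\eps<(j(\eps)+1)!=(c-4)!$ and $c\ge6$,
\[
\Big(1+\frac1\theta\Big)\frac{\sqrt c}{c!}\le\frac{10\sqrt c}{c(c-1)(c-2)(c-3)}\le\frac1{c+2}.
\]
It follows that $\E\Phi\ge\frac{c+1}{c+2}\,\overline{\Acc}$.

Finally, $\Phi$ is a sum of polynomially many terms, each a product of functions of the individual $r_l$. Its conditional expectations are therefore computable in polynomial time. Fix $r_1,\dots,r_K$ in turn, each time maximizing the conditional expectation of $\Phi$. The resulting classifier has $\Acc(f)\ge\overline{\Acc}/(c+2)$.
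\end{proof}

\noindent\textbf{\textit{The Hard Distributions.}}
A Label Cover instance is a biregular bipartite graph with sides $U,V$, an alphabet $[R]$, and a map $\pi_{uv}:[R]\to[R]$ for each edge. An assignment of symbols to the vertices satisfies the edge $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$. The value of the instance is the largest fraction of edges that can be satisfied. We use the following standard consequence of the PCP and parallel repetition theorems \cite{almss,raz}, in the regular form obtained from 3SAT-5 \cite{feige}.
\begin{quote}
There is an integer $\omega$ such that, for every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish value $1$ from value at most $\delta$ on instances whose alphabet size and degrees are at most $\delta^{-\omega}$.
\end{quote}

Fix such an instance with $\delta$ rational. Let $N=|U|$, let $d_U,d_V$ be the two degrees, and let $\Gamma(\cdot)$ denote neighborhoods. A \emph{token} is a pair $\tau=(v,g)$ with $v\in V$ and $g:[R]\to\Gamma(v)$. For $u\in U$ and $\sigma\in[R]$, define
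\[
T(u,\sigma)=\{(v,g): v\in\Gamma(u),\ g(\pi_{uv}(\sigma))=u\}.
\]
Each of these sets has $M=d_Ud_V^{R-1}$ elements, and there are $NM$ tokens in total.

The class labels are $u$ and $\ell_u$ for each $u\in U$, $\alpha_{u\sigma}$ and $\beta_{u\sigma}$ for each pair $(u,\sigma)$, and one label for each token. Write $e_y$ for the unit vector of label $y$, and set
\[
\lambda=\frac\delta{8R},\qquad t_\sigma=1+\frac{\lambda\sigma}R\le2,\qquad
w_{u\sigma}=\lambda\Big(e_{\ell_u}+e_{\beta_{u\sigma}}+\frac1M\sum_{\tau\in T(u,\sigma)}e_\tau\Big).
\]
The following table lists the feature values, with their unnormalized label masses in each group.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Feature value & Group $a$ & Group $b$\\\hline
$\mathrm{core}_u$ & $e_u$ & $e_u+\lambda e_{\ell_u}$\\
$\mathrm{tuner}_{ui}$, $i\in[R]$ & $(\lambda/R)e_u$ & $0$\\
$\mathrm{key}_{u\sigma}$ & $t_\sigma(\lambda e_{\alpha_{u\sigma}}+w_{u\sigma})$ & $\lambda e_{\alpha_{u\sigma}}$\\
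$\mathrm{antikey}_{u\sigma}$ & $0$ & $w_{u\sigma}$\\
$\mathrm{marker}_{u\sigma}$ & $0$ & $\lambda e_{\beta_{u\sigma}}$\\
$\mathrm{token}_\tau$ & $0$ & $(\lambda/M)e_\tau$
\end{tabular}
\end{center}
The $e_u$ terms of the cores have total mass $2N$. Everything else has mass at most $(3+13R)\lambda N\le2\delta N$. Dividing by the total mass $W\in[2N,3N]$ gives $P$. For fixed $\delta$, the table has polynomial size.

The idea is as follows. An accurate classifier must send $\mathrm{core}_u$ to decision $u$. Balancing the label $\ell_u$ then requires a key. The label $\alpha_{u\sigma}$ ties that key to the group ratio $t_\sigma$, so one decision cannot mix keys with different symbols. Each key in turn requires its tokens, which are in limited supply.

\begin{lemma}\label{lem:yes}
If the instance has value $1$, then some deterministic complete classifier has $\Delta(f)=0$ and $\Acc(f)\ge1-\delta$.
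\end{lemma}
\begin{proof}
Take a satisfying assignment. The token $(v,g)$ belongs to $T(u,\sigma_u)$ exactly when $u=g(\sigma_v)$, so these sets partition the tokens. Send to decision $u$ its core, $\sigma_u$ of its tuners, $\mathrm{key}_{u\sigma_u}$, $\mathrm{marker}_{u\sigma_u}$, and the tokens in $T(u,\sigma_u)$. The group-$b$ vector of this pool is $e_u+\lambda e_{\alpha_{u\sigma_u}}+w_{u\sigma_u}$, and its group-$a$ vector is $t_{\sigma_u}$ times that. Its gap is therefore zero.

The remaining features go to $R+2$ of the other decisions. For each $\sigma$, one decision receives all unused keys with symbol $\sigma$, together with their antikeys. Its two vectors are proportional, with ratio $t_\sigma$. Another decision receives the remaining tuners, which lie in group $a$. The last receives the remaining antikeys and markers, which lie in group $b$. All gaps vanish, and the accuracy is at least $2N/W\ge1-\delta$.
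\end{proof}

The next lemma turns any nearly fair classifier into a fractional assignment that nearly respects the supply of tokens. For weights $\nu_{u\sigma}\ge0$, define the \emph{load} of a token by
\[
L_\nu(\tau)=\sum_{(u,\sigma):\,\tau\in T(u,\sigma)}\nu_{u\sigma}.
\]
Expectations over vertices and tokens are uniform.

\begin{lemma}\label{lem:decode}
Let $f$ be a selective classifier with $\bar\Delta(f)\le\eps$, and put $\eta=48R\eps/\lambda^2$. There are weights $\nu_{u\sigma}\ge0$, symbols $\sigma_u$, and numbers $0\le\zeta_u\le\min(1,\nu_{u\sigma_u})$ such that
\begin{equation}\label{eq:decode}
\Acc(f)\le\E_u\zeta_u+2\eta+\delta,\qquad \E_\tau\big(L_\nu(\tau)-1\big)_+\le\eta.
\end{equation}
If $f$ is complete, then also $\E_u|\sum_\sigma\nu_{u\sigma}-1|\le\eta$.
\end{lemma}
\begin{proof}
We use unnormalized masses. Fix a decision $k$ and let $s=s(f_k)$, taking $s=0$ if the pool is empty. Write
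\[
I(y)=(1-s)A_y(f_k)-sB_y(f_k),\qquad E_k=\frac{16R}{\lambda^2}\sum_y|I(y)|.
\]
Then $\sum_kE_k=(16R/\lambda^2)W\bar\Delta(f)\le\eta N$. Let $\gamma^k_u=f_k(\mathrm{core}_u)$. Let $m^k_{u\sigma}=f_k(\mathrm{marker}_{u\sigma})$ if $s\ge1/4$, and $m^k_{u\sigma}=0$ otherwise. We claim that, for some symbol $\sigma(k)$,
\begin{align}
\sum_u\Big|\sum_\sigma m^k_{u\sigma}-\gamma^k_u\Big|&\le E_k,\label{eq:core}\\
\frac1M\sum_\tau\big(L_{m^k}(\tau)-f_k(\mathrm{token}_\tau)\big)_+&\le E_k,\label{eq:token}\\
\sum_u\sum_{\sigma\ne\sigma(k)}m^k_{u\sigma}&\le E_k.\label{eq:one}
\end{align}

If $s<1/4$, then $I(u)\ge(1-2s)\gamma_u^k\ge\gamma_u^k/2$. This gives \eqref{eq:core}, and the other two left sides are zero.

Now let $s\ge1/4$, and put $n_{u\sigma}=(1-s)t_\sigma f_k(\mathrm{key}_{u\sigma})-sf_k(\mathrm{antikey}_{u\sigma})$. From the table,
\begin{gather*}
I(\ell_u)=\lambda\Big(\sum_\sigma n_{u\sigma}-s\gamma^k_u\Big),\qquad
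I(\beta_{u\sigma})=\lambda\big(n_{u\sigma}-sm^k_{u\sigma}\big),\\
I(\tau)=\frac\lambda M\Big(\sum_{(u,\sigma):\,\tau\in T(u,\sigma)}n_{u\sigma}-sf_k(\mathrm{token}_\tau)\Big).
\end{gather*}
Eliminating $n_{u\sigma}$ yields
\begin{align*}
s\lambda\Big(\sum_\sigma m^k_{u\sigma}-\gamma^k_u\Big)&=I(\ell_u)-\sum_\sigma I(\beta_{u\sigma}),\\
\frac{s\lambda}M\big(L_{m^k}(\tau)-f_k(\mathrm{token}_\tau)\big)&=I(\tau)-\frac1M\sum_{(u,\sigma):\,\tau\in T(u,\sigma)}I(\beta_{u\sigma}).
\end{align*}
Summing absolute values, and using $|T(u,\sigma)|=M$ and $1/(s\lambda)\le4/\lambda$, proves \eqref{eq:core} and \eqref{eq:token}.

Next, $I(\alpha_{u\sigma})=\lambda f_k(\mathrm{key}_{u\sigma})\big((1-s)t_\sigma-s\big)$. The numbers $(1-s)t_\sigma-s$ form an arithmetic progression with step $(1-s)\lambda/R$. Let $\sigma(k)$ index a term of least absolute value. Every other term has absolute value at least half a step. So for $\sigma\ne\sigma(k)$,
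\[
sm^k_{u\sigma}\le2(1-s)f_k(\mathrm{key}_{u\sigma})+\frac{|I(\beta_{u\sigma})|}\lambda
\le\frac{4R}{\lambda^2}\big(|I(\alpha_{u\sigma})|+|I(\beta_{u\sigma})|\big).
\]
Summing proves \eqref{eq:one}.

Set $\nu_{u\sigma}=\sum_km^k_{u\sigma}$. Using the decision $k=u$, set $\sigma_u=\sigma(u)$ and $\zeta_u=m^u_{u\sigma_u}$. By \eqref{eq:core} and \eqref{eq:one}, $\gamma_u^u\le\zeta_u+2E_u$. The correctly classified mass is at most $2\sum_u\gamma_u^u+2\delta N$, which gives the first bound in \eqref{eq:decode}. The second follows by summing \eqref{eq:token} over $k$, since $\sum_kf_k(\mathrm{token}_\tau)\le1$. If $f$ is complete, then $\sum_k\gamma_u^k=1$, and summing \eqref{eq:core} over $k$ gives the last claim.
\end{proof}

\noindent\textbf{\textit{Converses.}}
Let $C_0=3\omega+15$. Since $R\le\delta^{-\omega}$ and $3072\le\delta^{-12}$,
\begin{equation}\label{eq:eta}
\eta=3072\,R^3\eps/\delta^2\le\delta^{1-C_0}\eps.
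\end{equation}
A complete classifier must keep almost every load close to $1$, so it is limited by the variance of the load. A selective classifier can scale all loads down, so it is limited only by their upper tail. This difference produces the two tradeoffs.

\begin{proof}[Proof of Theorem~\ref{thm:complete}(b)]
Take $\delta=1/\lfloor\eps^{-1/C_0}\rfloor$. Then $\delta\le2\eps^{1/C_0}$, and $\eta\le\delta$ by \eqref{eq:eta}. Lemma~\ref{lem:yes} handles instances of value $1$. Suppose the value is at most $\delta$, and apply Lemma~\ref{lem:decode} to a complete classifier with $\bar\Delta(f)\le\eps$.

Normalize $(\nu_{u\sigma})_\sigma$ to a probability vector $\mu_u$, chosen arbitrarily if the weights vanish. Then $\E_u\|\mu_u-\nu_u\|_1\le\eta$, and hence $\E_\tau|L_\mu-L_\nu|\le\eta$. By \eqref{eq:decode}, $\E_\tau(L_\mu-1)_+\le2\eta$.

Let $\mu_u^v$ be the image of $\mu_u$ under $\pi_{uv}$, and let $\bar\mu_v=\E_{u\in\Gamma(v)}\mu_u^v$. For fixed $v$ and uniform $g$,
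\[
L_\mu(v,g)=\sum_{\rho\in[R]}\mu^v_{g(\rho)}(\rho)
\]
is a sum of independent random variables in $[0,1]$. Its mean is $1$, and its variance is
\[
Q_v=\E_{u\in\Gamma(v)}\|\mu_u^v\|_2^2-\|\bar\mu_v\|_2^2\le1.
\]
Its fourth central moment is at most $Q_v+3Q_v^2\le4Q_v$. H\"older's inequality gives $Q_v^3\le(\E_g|L_\mu-1|)^2\cdot4Q_v$. Therefore
\[
Q_v\le2\,\E_g|L_\mu-1|=4\,\E_g(L_\mu-1)_+,
\]
and $\E_vQ_v\le8\eta$.

Draw a symbol for each $u$ from $\mu_u$ and for each $v$ from $\bar\mu_v$, independently. The expected fraction of satisfied edges is $\E_v\|\bar\mu_v\|_2^2$, so this quantity is at most $\delta$. Since $\|\mu_u^v\|_2\ge\mu_u(\sigma_u)$, biregularity and Jensen's inequality give
\[
\big(\E_u\mu_u(\sigma_u)\big)^2\le\delta+8\eta.
\]
Also $\E_u\zeta_u\le\E_u\mu_u(\sigma_u)+\eta$. By \eqref{eq:decode},
\[
\Acc(f)\le\sqrt{\delta+8\eta}+3\eta+\delta\le7\sqrt\delta.
\]
With $\kappa=1/(3C_0)$, both $\delta$ and $7\sqrt\delta$ are at most $\eps^\kappa$ for small $\eps$.
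\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selective}(b)]
Let $i=j(\eps)-4C_0$ and $\delta=i^{-4}$. For small $\eps$, we have $i\ge3$ and $\delta\le j(\eps)^{-2}$, so Lemma~\ref{lem:yes} handles instances of value $1$. Moreover, $i!\,i^{4C_0}\le j(\eps)!\le1/\eps$, and \eqref{eq:eta} gives $\eta\le\delta/i!$.

Suppose the value is at most $\delta$, and apply Lemma~\ref{lem:decode} to a selective classifier with $\bar\Delta(f)\le\eps$. Fix $v$. For $u\in\Gamma(v)$, write $\rho_u=\pi_{uv}(\sigma_u)$. Let $p_\rho$ be the fraction of neighbors with $\rho_u=\rho$, and let $\delta_v=\max_\rho p_\rho$. Assigning each $v$ its most frequent symbol shows that $\E_v\delta_v\le\delta$.

For uniform $g$, let $H=\{u\in\Gamma(v):g(\rho_u)=u\}$. Then $L_\nu(v,g)\ge\sum_{u\in H}\zeta_u$. Assume first that $\delta_v\le1/2$. If $J$ is a set of $i$ neighbors with distinct symbols $\rho_u$, then
\[
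\mathbb P(H=J)=d_V^{-i}\prod_{\rho\notin\{\rho_u:u\in J\}}(1-p_\rho)\ge\tfrac14d_V^{-i},
\]
because $1-p\ge4^{-p}$ on $[0,1/2]$.

Let $u_1,\dots,u_i$ be independent uniform neighbors of $v$, and let $\mathcal D$ be the event that their symbols $\rho_{u_l}$ are distinct. This event fails with probability at most $i^2\delta_v$. Summing over $J$, we obtain
\[
\E_g\big(L_\nu(v,g)-1\big)_+
\ge\frac1{4\,i!}\,\E\Big[\Big(\sum_{l=1}^i\zeta_{u_l}-1\Big)_+\mathbf 1_{\mathcal D}\Big]
\ge\frac{i\,\E_{u\in\Gamma(v)}\zeta_u-1-i^3\delta_v}{4\,i!}.
\]
If $\delta_v>1/2$, the last expression is negative, so it is still a lower bound on the first. Averaging over $v$ and using \eqref{eq:decode} gives $i\,\E_u\zeta_u\le1+i^3\delta+4\,i!\,\eta$. Hence
\[
\Acc(f)\le\frac1i+\frac1{i^2}+\frac4{i^5}+\frac3{i^4}\le\frac{i+2}{i^2}\le\frac1{i-2}.
\]
This proves the theorem with $C=4C_0+2$.
\end{proof}

\section{Conclusion}
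Predictive parity can cost an efficient algorithm almost all of its accuracy, even on distributions where it costs the best classifier almost nothing. The fraction of the optimum that can be guaranteed is polynomial in the slack when the classifier must always predict. With abstention, its reciprocal is the inverse factorial of $1/\eps$, up to an additive constant.

These are worst-case results for small slack and a growing number of classes. They concern the full criterion $Y\perp Z\mid\hat Y$, which for $K>2$ is stronger than equality of the per-class precisions. Open questions include the exact exponent in Theorem~\ref{thm:complete}, the optimal factor when the classifier observes the attribute, and the tradeoff when the number of groups grows with the input.

\begin{thebibliography}{99}
\bibitem{chouldechova} A. Chouldechova, ``Fair prediction with disparate impact: A study of bias in recidivism prediction instruments,'' \emph{Big Data}, vol.~5, no.~2, 2017.
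\bibitem{kmr} J. Kleinberg, S. Mullainathan, and M. Raghavan, ``Inherent trade-offs in the fair determination of risk scores,'' in \emph{ITCS}, 2017.
\bibitem{bhn} S. Barocas, M. Hardt, and A. Narayanan, \emph{Fairness and Machine Learning}. MIT Press, 2023.
\bibitem{zt} M. Zhong and R. Tandon, ``Intrinsic fairness-accuracy tradeoffs under equalized odds,'' arXiv:2405.07393, 2024.
\bibitem{hardt} M. Hardt, E. Price, and N. Srebro, ``Equality of opportunity in supervised learning,'' in \emph{NeurIPS}, 2016.
\bibitem{wang} H. Wang, L. He, R. Gao, and F. P. Calmon, ``Aleatoric and epistemic discrimination: Fundamental limits of fairness interventions,'' in \emph{NeurIPS}, 2023.
\bibitem{xian} R. Xian and H. Zhao, ``A unified post-processing framework for group fairness in classification,'' arXiv preprint, 2024.
\bibitem{zeng} X. Zeng, E. Dobriban, and G. Cheng, ``Fair Bayes-optimal classifiers under predictive parity,'' in \emph{NeurIPS}, 2022.
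\bibitem{baumann} J. Baumann, A. Hann\'ak, and C. Heitz, ``Enforcing group fairness in algorithmic decision making: Utility maximization under sufficiency,'' in \emph{FAccT}, 2022.
\bibitem{benger} E. Benger and K. Ligett, ``Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency,'' arXiv:2602.07285, 2026.
\bibitem{celis} L. E. Celis, L. Huang, V. Keswani, and N. K. Vishnoi, ``Classification with fairness constraints: A meta-algorithm with provable guarantees,'' in \emph{FAT*}, 2019.
\bibitem{canetti} R. Canetti, A. Cohen, N. Dikkala, G. Ramnarayan, S. Scheffler, and A. Smith, ``From soft classifiers to hard decisions: How fair can we be?'' in \emph{FAT*}, 2019.
\bibitem{lee} J. K. Lee et al., ``Fair selective classification via sufficiency,'' in \emph{ICML}, 2021.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro, ``Learning non-discriminatory predictors,'' in \emph{COLT}, 2017.
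\bibitem{rt} P. Raghavan and C. D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, no.~4, 1987.
\bibitem{raghavan} P. Raghavan, ``Probabilistic construction of deterministic algorithms: Approximating packing integer programs,'' \emph{J. Comput. Syst. Sci.}, vol.~37, no.~2, 1988.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, no.~4, 1998.
\bibitem{cgkt} J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, ``Hardness of routing with congestion in directed graphs,'' in \emph{STOC}, 2007.
\bibitem{bfgg} S. Barman, O. Fawzi, S. Ghoshal, and E. G\"urp{\i}nar, ``Tight approximation bounds for maximum multi-coverage,'' in \emph{IPCO}, 2020.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, no.~3, 1998.
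\bibitem{raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, 1998.
\end{thebibliography}
\end{document}
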